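\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Superlinear Rate of a Quasi Newton Method for Uncertain Multiobjective Optimization Problems with an Arbitrary Uncertainty Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quasi Newton method of Kumar, Mahato, Ansary and Ghosh for the robust counterpart of an uncertain multiobjective problem in $n$ variables. The method keeps one damped BFGS matrix for each objective and scenario, and its authors left infinite uncertainty sets open. For strongly convex objectives with H\"older continuous Hessians and an arbitrary uncertainty set, we prove that the error after $k$ iterations is $O(k^{-k/4^{n+2}})$. The constant depends neither on the uncertainty set nor on the number of objectives. The only condition on the run is that the mean step length stays away from zero. This condition is necessary for superlinear convergence and follows from the hypothesis of the original theorem. It holds automatically for finite sets, and a restart rule that acts a bounded number of times removes it in general. We show that the form of the rate is sharp: the best uniform bound is $k^{-c_nk}$ with $c_n=e^{-\Theta(n)}$. Finally, the convergence is Q-superlinear if the set is finite or $n\le2$, but for every $n\ge3$ there is a compact uncertainty set for which it is not.
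\end{abstract}

\section{Introduction}
An uncertain multiobjective optimization problem is a family $P(U)=\{P(\xi):\xi\in U\}$ of problems
\[
P(\xi):\quad\min_{x\in\R^n}\zeta(x,\xi)=(\zeta_1(x,\xi),\dots,\zeta_m(x,\xi)),
\]
in which $x$ has to be chosen before the scenario $\xi$ is known. Following \citet{KL} and \citet{EIS}, one charges each objective with its worst case and obtains the robust counterpart
\begin{equation}\label{rc}
RC:\quad\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j(x)=\sup_{\xi\in U}\zeta_j(x,\xi).
\end{equation}
This problem is nonsmooth in general. For $m=1$ and infinite $U$ it is a semi-infinite minimax problem.

For smooth problems without uncertainty, \citet{FGS} developed Newton's method and \citet{Pov} a BFGS method. \citet{PS22,PS24} proved global and superlinear convergence of BFGS methods with Wolfe steps for finitely many smooth objectives. For a single smooth strongly convex objective, explicit global bounds of the form $\exp(-\Omega(k\log k))$ are due to \citet{Rod} and \citet{JJM}. \citet{KMT} obtain faster rates by using Hessian information to choose the curvature pairs.

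\citet{KMAG} proposed a quasi Newton method for $RC$ with finite $U$, which keeps one matrix for each objective and scenario. Their main result (Theorem 3.6) asserts superlinear convergence for $\omega$-strongly convex objectives. It assumes that the direction $s^k$ and the optimal value $\vartheta_k$ of the subproblem satisfy
\begin{equation}\label{hyp}
\|s^k\|^2\le\tfrac2\omega|\vartheta_k|.
\end{equation}
Its proof also uses that the matrices reproduce the Hessians along the steps. This is the condition of \citet{DM}, and it is not derived there from the update. Infinite uncertainty sets are left as future work.

The later quasi Newton results closest to this one also concern finitely many functions. \citet{GGTZY} treat a set-valued counterpart with finite $U$, under regularity and continuity assumptions on the limit point and the approximations. \citet{Abb} treats finite minimax problems under active-set regularity, strict complementarity and bounds on the matrices. For semi-infinite minimax problems, \citet{PMH} and \citet{PQS} prove superlinear convergence with exact Hessians.

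The difficulty with infinite $U$ is as follows. The analysis of \citet{BN} shows that each matrix is accurate along the step, except in a few iterations. These iterations depend on the scenario, so their union over $U$ might contain every iteration. Our main tool, Lemma~\ref{key}, produces one small exceptional set that serves all scenarios. It is built from the step directions alone.

We assume strong convexity and, as in \citet{PS24}, H\"older continuity of the Hessians. The results are the following.
\begin{enumerate}[(a)]
\item For an arbitrary set $U$, the iterates satisfy $\|x^k-x^*\|\le Dk^{-k/4^{n+2}}$ for $k\ge k_0$, where $k_0$ is independent of $U$ and $m$ (Theorem~\ref{main}). Nothing is assumed about active scenarios, multipliers or the generated matrices.
\item Hypothesis (\ref{hyp}) is replaced by a weaker condition on the mean step length. That condition is necessary, and it is automatic for finite $U$ (Theorem~\ref{auto}). With a simple restart rule no condition on the run is needed.
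\item The order $k\log k$ of the exponent is optimal for $n\ge2$, and its coefficient must decrease exponentially with $n$ (Theorem~\ref{sharp}).
\item Q-superlinear convergence holds for all uncertainty sets exactly when $n\le2$ (Theorems~\ref{main} and~\ref{sharp}).
\end{enumerate}

Section~\ref{s2} contains the assumptions and a merit function. Subsections~\ref{ss1}--\ref{ss3} describe the subproblem, the line search and the update. Subsection~\ref{ss4} proves convergence, Subsection~\ref{ss5} proves the rate, and Subsection~\ref{ss6} gives the examples for sharpness. Section~\ref{s4} concludes.

\section{Preliminaries}\label{s2}
Norms are Euclidean or spectral, and inequalities between vectors are componentwise. The set $U$ is nonempty and otherwise arbitrary. The letter $a$ runs over the pairs $(j,\xi)\in\{1,\dots,m\}\times U$, and we write $\zeta_a=\zeta_j(\cdot,\xi)$ and $F_a=F_j$. A sequence converges to $x^*$ R-superlinearly if $\|x^k-x^*\|^{1/k}\to0$, and Q-superlinearly if $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.

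\begin{dfn}[\citealp{EIS}]
A point $x^*$ is efficient for $RC$ if no $x$ has $F(x)\le F(x^*)$ and $F(x)\ne F(x^*)$. It is robust efficient for $P(U)$ if no $x\neq x^*$ has $\zeta(x;U)\subseteq\zeta(x^*;U)-\R^m_{\ge}$, where $\zeta(x;U)=\{\zeta(x,\xi):\xi\in U\}$.
\end{dfn}

We measure progress with the merit function of \citet{TFY},
\[
\Delta(x)=\sup_{z\in\R^n}\min_j\,[F_j(x)-F_j(z)].
\]
Let $x^0$ be the initial point and $B^0_a$ the symmetric initial matrices. The following assumptions hold throughout, for all $a$.
\begin{enumerate}[({A}1)]
\item $F_a$ is finite, $\zeta_a$ is twice continuously differentiable, and $\nabla^2\zeta_a\succeq\omega I$ on $\R^n$, where $\omega>0$.
\item Fix $D>0$ with $D^2\ge8\Delta(x^0)/\omega$. On the ball $W=\{x:\|x-x^0\|\le2D\}$ we have $\nabla^2\zeta_a\preceq LI$ and $\|\nabla^2\zeta_a(x)-\nabla^2\zeta_a(z)\|\le M\|x-z\|^\nu$, where $0<\nu\le1$.
\item $b_0I\preceq B_a^0\preceq b_0^{-1}I$, where $b_0>0$.
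\end{enumerate}
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n,\omega,L,M,\nu,D,b_0$ and on the parameters $\beta,R,\bar\alpha$ introduced below. In particular, they do not depend on $U$, $m$ or $a$.

\begin{lem}\label{merit}
Under (A1), $0\le\Delta(x)<\infty$, and:
\begin{enumerate}[(i)]
\item if $F(z)\le F(x)$, then $\|z-x\|^2\le8\Delta(x)/\omega$;
\item $\Delta(z)\le\Delta(x)+\max_j[F_j(z)-F_j(x)]$;
\item if $\Delta(x)=0$, then $x$ is efficient for $RC$ and robust efficient for $P(U)$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $z\mapsto\max_j[F_j(z)-F_j(x)]$ is finite and $\omega$-strongly convex. It vanishes at $x$, and its minimum is $-\Delta(x)$. Every point at which it is nonpositive lies within $\sqrt{2\Delta(x)/\omega}$ of its minimizer, which gives (i). Item (ii) follows from the definition. The inclusion $\zeta(z;U)\subseteq\zeta(x;U)-\R^m_\ge$ implies $F(z)\le F(x)$, so (iii) follows from (i).
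\end{proof}

\section{Quasi Newton method for $RC$}
\subsection{Subproblem for the descent direction}\label{ss1}
Given $x$ and symmetric matrices $B_a$, the direction solves
\begin{equation}\label{sub}
\min_{s\in\R^n}\ \sup_a\Theta_a(s),\qquad\Theta_a(s)=\zeta_a(x)-F_a(x)+\nabla\zeta_a(x)^Ts+\tfrac12s^TB_as.
\end{equation}

\begin{lem}\label{lsub}
Suppose that $bI\preceq B_a\preceq\Gamma I$ for all $a$, where $b>0$ and $\Gamma\ge\omega$. Then (\ref{sub}) has a unique solution $s$, and its optimal value $\vartheta\le0$ satisfies
\begin{equation}\label{theta}
|\vartheta|\ge\tfrac b2\|s\|^2,\qquad|\vartheta|\ge\tfrac\omega\Gamma\Delta(x),
\end{equation}
\begin{equation}\label{opt}
\sup_a\{\Theta_a(s)+\nabla\Theta_a(s)^Tz\}\ge\vartheta\quad\text{for all }z\in\R^n.
\end{equation}
\end{lem}
\begin{proof}
The objective is finite because $\Theta_a(z)\le F_a(x+z)-F_a(x)+\frac\Gamma2\|z\|^2$. It is $b$-strongly convex and vanishes at $0$. This gives existence, uniqueness and the first inequality. For $t=\omega/\Gamma$, the inequality $\zeta_a(x)\le F_a(x)$ and (A1) give
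\[
\Theta_a(tz)\le t\big[\zeta_a(x)-F_a(x)+\nabla\zeta_a(x)^Tz+\tfrac\omega2\|z\|^2\big]\le t\,[F_a(x+z)-F_a(x)].
\]
Taking the supremum over $a$ and the infimum over $z$ gives the second inequality. Finally, let $h$ be the left side of (\ref{opt}). For $0<t<1$,
\[
\vartheta\le\sup_a\Theta_a(s+tz)\le(1-t)\vartheta+th+\tfrac\Gamma2t^2\|z\|^2 .
\]
Subtract $\vartheta$, divide by $t$ and let $t\to0$.
\end{proof}

\subsection{Armijo type line search}\label{ss2}
Fix $\beta\in(0,1)$. The step length is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{arm}
F_j(x+\alpha s)\le F_j(x)+\beta\alpha\vartheta\quad\text{for all }j.
\end{equation}
The algorithm as printed by \citet{KMAG} starts this search at $\frac12$. Their rate theorem concerns unit steps, so we start at $1$.

\begin{lem}\label{lls}
In the setting of Lemma~\ref{lsub}, let $F(x)\le F(x^0)$ and $\vartheta<0$, and put $q=\inf_as^TB_as/\|s\|^2$. Then $\alpha$ exists, and
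\begin{equation}\label{alpha}
\alpha\ge\min\Big\{1,\ \frac q{2L}+\frac{(1-\beta)|\vartheta|}{L\|s\|^2}\Big\},\qquad\Delta(x+\alpha s)\le\Big(1-\frac{\beta\omega\alpha}\Gamma\Big)\Delta(x).
\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{merit}(i), $\|x-x^0\|\le D$. If $0<t\le1$ and $x+ts\in W$, then
\[
\zeta_a(x+ts)-F_a(x)\le(1-t)[\zeta_a(x)-F_a(x)]+t\Theta_a(s)+\tfrac t2(Lt-q)\|s\|^2\le t\vartheta+\tfrac t2(Lt-q)\|s\|^2.
\]
Such a $t$ is therefore accepted if $Lt\le q+2(1-\beta)|\vartheta|/\|s\|^2$. In particular $\alpha$ exists. Lemma~\ref{merit} gives $\|x+\alpha s-x^0\|\le D$ and $\|\alpha s\|\le D$, so $x+2\alpha s\in W$. If $\alpha<1$, then $t=2\alpha$ was rejected, and the first inequality follows. The second follows from (\ref{arm}), Lemma~\ref{merit}(ii) and (\ref{theta}).
\end{proof}

\subsection{The modified BFGS update and the algorithm}\label{ss3}
The update of \citet{KMAG} is the damped formula of \citet{Pow}. For $B\succ0$, $v\ne0$ and $y\in\R^n$ it reads
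\begin{equation}\label{upd}
\begin{gathered}
\mathcal U(B,v,y)=B-\frac{Bvv^TB}{v^TBv}+\frac{\eta\eta^T}{v^T\eta},\\
\eta=\sigma y+(1-\sigma)Bv,\qquad\sigma=\frac{0.8\,v^TBv}{\max\{0.8\,v^TBv,\ v^TBv-v^Ty\}}.
\end{gathered}
\end{equation}
Here $v^T\eta\ge0.2\,v^TBv$, so the new matrix is positive definite. If $v^Ty>0$, then $0.8\le\sigma\le1$. Multiplying $v$ and $y$ by the same nonzero number does not change the result.

\begin{alg}\label{algo}(\textbf{Quasi Newton algorithm for $RC$})
\begin{enumerate}[{Step} 1]
\item Choose $x^0$, matrices $B^0_a$, $\beta\in(0,1)$ and $R\in(0,\infty]$. Set $k=0$ and $\ell=0$.
\item Solve (\ref{sub}) at $x^k$ with the matrices $B_a^k$, obtaining $s^k$ and $\vartheta_k$. Stop if $\vartheta_k=0$.
\item Find $\alpha_k$ by (\ref{arm}). Set $u^k=\alpha_ks^k$ and $x^{k+1}=x^k+u^k$.
\item Set $B_a^{k+1}=\mathcal U(B_a^k,u^k,\nabla\zeta_a(x^{k+1})-\nabla\zeta_a(x^k))$ for all $a$.
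\item Add $\|u^k\|^\nu$ to $\ell$. If $\ell>R$, restart: set $B_a^{k+1}=B_a^0$ for all $a$, and $\ell=0$. In either case increase $k$ by one and go to Step 2.
\end{enumerate}
\end{alg}

For $R=\infty$ this is the method of \citet{KMAG}. For infinite $U$, the matrix of any given scenario can be computed from the past iterates, and we assume that (\ref{sub}) is solved exactly. If the algorithm stops, we continue $\{x^k\}$ as a constant sequence. Statements about steps then refer to the steps actually taken.

For $\omega I\preceq G\preceq LI$ we use the potential of \citet{BN},
\[
\psi_G(B)=\tr(G^{-1}B)-\log\det(G^{-1}B)-n .
\]
It is the sum of $t-1-\log t$ over the eigenvalues $t$ of $G^{-1}B$. Hence $\psi_G\ge0$ and $\|B\|\le C(1+\psi_G(B))$, and a bound on $\psi_G(B)$ confines the spectrum of $B$ to a compact subinterval of $(0,\infty)$. The bound on $\|B\|$ also gives, for $\omega I\preceq G'\preceq LI$,
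\begin{equation}\label{change}
1+\psi_{G'}(B)\le(1+C\|G-G'\|)(1+\psi_G(B)).
\end{equation}
For $\|v\|=1$ and $q=v^Ty/v^TGv>0$, put
\begin{equation}\label{phi}
\phi_G(v,y)=\frac{y^TG^{-1}y}{v^Ty}-1-\log q=(q-1-\log q)+\frac{\|G^{-1/2}(y-qGv)\|^2}{v^Ty}.
\end{equation}
The first form shows that $\phi_G$ is convex in $y$. The second shows that it is nonnegative, and that it lies between $c\|y-Gv\|^2$ and $C\|y-Gv\|^2$ when $c\le q\le C$.

\begin{lem}\label{lpsi}
Let $G$ and $J$ be symmetric with spectra in $[\omega,L]$, let $B\succ0$ and let $\|v\|=1$. Then
\[
\psi_G(\mathcal U(B,v,Jv))\le\psi_G(B)-0.8\,\phi_G(v,Bv)+C\|J-G\|^2.
\]
\end{lem}
\begin{proof}
The update multiplies the determinant by $v^T\eta/v^TBv$. Thus $\psi_G$ changes by $\phi_G(v,\eta)-\phi_G(v,Bv)$. By convexity this is at most $\sigma[\phi_G(v,Jv)-\phi_G(v,Bv)]$. Now use $0.8\le\sigma\le1$ and $\phi_G(v,Jv)\le C\|J-G\|^2$.
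\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{algo}}\label{ss4}
Write
\[
\Delta_k=\Delta(x^k),\qquad v_k=u^k/\|u^k\|,\qquad J_a^k=\int_0^1\nabla^2\zeta_a(x^k+tu^k)\,dt.
\]
Step 4 then reads $B_a^{k+1}=\mathcal U(B_a^k,v_k,J_a^kv_k)$. By induction, Lemma~\ref{lpsi} gives $\psi_{\omega I}(B_a^k)\le C(k+1)$. Hence Lemmas~\ref{lsub} and~\ref{lls} apply at every iteration, and the algorithm is well defined. For $R=\infty$ we use the condition
\begin{equation}\tag{S}\label{S}
\alpha_0+\dots+\alpha_{k-1}\ge\bar\alpha k\quad\text{for all }k,\text{ with some }\bar\alpha>0.
\end{equation}

\begin{thm}\label{conv}
Suppose that $R<\infty$, or that $R=\infty$ and (\ref{S}) holds. Then $\{x^k\}$ converges to a point $x^*$ that is efficient for $RC$ and robust efficient for $P(U)$. At most $C$ restarts occur, and for all $k$ and $a$,
\[
cI\preceq B_a^k\preceq CI,\qquad\alpha_k\ge c,\qquad\tfrac\omega8\|x^k-x^*\|^2\le\Delta_k\le(1-c)^k\Delta_0 .
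\]
\end{thm}
\begin{proof}
The vectors $F(x^k)$ decrease. So if $\Delta_k\to0$, Lemma~\ref{merit} shows that $\{x^k\}$ is a Cauchy sequence, that its limit satisfies $\|x^k-x^*\|^2\le8\Delta_k/\omega$, and that $\Delta(x^*)=0$. In that case we put
\begin{equation}\label{delta}
G_a=\nabla^2\zeta_a(x^*),\qquad\delta_k=\sup_a\|J_a^k-G_a\|\le C\Delta_k^{\nu/2}.
\end{equation}

We first bound the matrices. Let $R<\infty$, and let $p_k=1+\psi_G(B_a^k)$ with $G=\nabla^2\zeta_a(x^k)$. In an iteration without restart, Lemma~\ref{lpsi} and (\ref{change}) give $p_{k+1}\le(1+C\|u^k\|^\nu)p_k$. After a restart, $p_{k+1}\le C$. Step 5 therefore ensures $p_k\le Ce^{CR}$.

Now let $R=\infty$. Let $\Gamma_l\ge\max\{\omega,\sup_a\|B_a^l\|\}$ be any nondecreasing sequence. Then (\ref{alpha}), (\ref{S}) and summation by parts give
\begin{equation}\label{boot}
\Delta_k\le\Delta_0\exp\Big(-\beta\omega\sum_{l<k}\frac{\alpha_l}{\Gamma_l}\Big)\le\Delta_0\exp\Big(-\beta\omega\bar\alpha\sum_{l<k}\frac1{\Gamma_l}\Big).
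\end{equation}
The choice $\Gamma_l=C(l+1)$ gives $\Delta_k\le C(k+1)^{-c}$, so (\ref{delta}) is available. Lemma~\ref{lpsi} yields
\begin{equation}\label{psib}
\psi_{G_a}(B_a^k)\le C+C\sum_{l<k}\delta_l^2 .
\end{equation}
The right side is at most $C(k+1)^{1-c}$ for some $c\in(0,1)$. We may therefore use (\ref{boot}) again with $\Gamma_l=C(l+1)^{1-c}$, and we obtain $\Delta_k\le C\exp(-ck^c)$. Now (\ref{psib}) gives $\psi_{G_a}(B_a^k)\le C$.

In both cases $cI\preceq B_a^k\preceq CI$. Then (\ref{alpha}) gives $\alpha_k\ge c$ and $\Delta_k\le(1-c)^k\Delta_0$. Since $\|u^k\|^2\le8\Delta_k/\omega$,
\begin{equation}\label{len}
\sum_k\|u^k\|^\nu\le C\Delta_0^{\nu/2},
\end{equation}
which bounds the number of restarts.
\end{proof}

\begin{thm}\label{auto}
Let $R=\infty$. Then (\ref{S}) holds in each of the following cases:
\begin{enumerate}[(i)]
\item the run satisfies (\ref{hyp});
\item every $\zeta_a$ is quadratic;
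\item $\Delta(x^0)\le c$ for a sufficiently small constant $c$;
\item $U$ is finite;
\item the iterates converge R-linearly.
\end{enumerate}
In cases (i)--(iii), $\bar\alpha$ is independent of $U$ and $m$. By (v), condition (\ref{S}) is necessary for superlinear convergence.
\end{thm}
\begin{proof}
In case (i), (\ref{alpha}) gives $\alpha_k\ge(1-\beta)\omega/(2L)$. In cases (ii) and (v), let $G_a$ be the constant Hessian and the Hessian at the limit, respectively. Then $\sum\delta_k^2$ is zero or finite, so (\ref{psib}) and (\ref{alpha}) bound $\alpha_k$ from below. In case (iii), (\ref{len}) shows that the run with $R=1$ never restarts. It coincides with the run with $R=\infty$, and so $\alpha_k\ge c$.

In case (iv), (\ref{alpha}) and (\ref{phi}) give $\log(1/\alpha_l)\le C+\sum_a\phi_{\omega I}(v_l,B_a^lv_l)$. Summing Lemma~\ref{lpsi} over $l<k$ and over $a$ gives $\sum_{l<k}\log(1/\alpha_l)\le Cm|U|k$. The inequality between arithmetic and geometric means gives (\ref{S}).
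\end{proof}

\subsection{Convergence rate of Algorithm~\ref{algo}}\label{ss5}
In this subsection the hypotheses of Theorem~\ref{conv} hold. With the notation (\ref{delta}), put
\[
E_a^k=B_a^k-G_a,\qquad\epsilon_k=\sup_a\|E_a^kv_k\|.
\]
The numbers $\delta_k$ are bounded by a decreasing geometric sequence. We omit the index $a$ when it is fixed. The first lemma restricts the potential $\psi$ to a subspace.

\begin{lem}\label{lV}
Fix $a$, and let $V\ne\{0\}$ be a subspace with orthogonal projector $\Pi$. There are numbers $\Phi_k$ with $c\|E^k\Pi\|^2\le\Phi_k\le C\|E^k\Pi\|^2$ such that, in every iteration without restart,
\begin{align}
\Phi_{k+1}&\le\Phi_k-c\|E^kv_k\|^2+C(\delta_k+\dist(v_k,V)),\label{dec}\\
\|E^{k+1}-E^k\|&\le C(\|E^kv_k\|+\delta_k).\label{move}
\end{align}
The constants do not depend on $V$.
\end{lem}
\begin{proof}
Replace $(B,v,y,V)$ by $(G^{-1/2}BG^{-1/2},G^{1/2}v,G^{-1/2}y,G^{1/2}V)$. This commutes with the update and changes norms by bounded factors, so we may assume $G=I$. Write $B$ in blocks with respect to $V\oplus V^\perp$, and let $S=B_{22}-B_{21}B_{11}^{-1}B_{12}$. Define
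\begin{align*}
\Phi(B)&=\tr B-\tr S-\log\det B_{11}-\dim V\\
&=(\tr B_{11}-\log\det B_{11}-\dim V)+\tr(B_{21}B_{11}^{-1}B_{12}).
\end{align*}
On the set $cI\preceq B\preceq CI$, this function is Lipschitz and is comparable to $\|B_{11}-I\|^2+\|B_{21}\|^2$, hence to $\|(B-I)\Pi\|^2$. Put $\Phi_k=\Phi(B^k)$.

Let $v\in V$ be a unit vector, $B=B^k$ and $B'=\mathcal U(B,v,v)$. The block $B'_{11}$ is a BFGS update of $B_{11}$, so
\[
\frac{\det B'_{11}}{\det B_{11}}=\frac{v^T\eta}{v^TBv}=\frac{\det B'}{\det B}.
\]
Every $x$ satisfies $x^TB'x\ge\min_t(x+tv)^TB(x+tv)$. Also $z^TSz=\min_{w\in V}(z+w)^TB(z+w)$ for $z\in V^\perp$. Since $v\in V$, the Schur complements satisfy $S'\succeq S$. Together with Lemma~\ref{lpsi}, these two facts give
\begin{equation}\label{exact}
\Phi(B')-\Phi(B)\le\psi_I(B')-\psi_I(B)\le-c\|E^kv\|^2 .
\end{equation}
In particular $cI\preceq B'\preceq CI$.

For unit $v$ and bounded $y$, all denominators in (\ref{upd}) are at least $c$. So $\mathcal U(B,v,y)$ is Lipschitz in $(v,y)$ with constant $C$. Choose a unit vector $v\in V$ with $\|v-v_k\|\le2\dist(v_k,V)$. Then $\|B^{k+1}-B'\|\le C(\delta_k+\dist(v_k,V))$, and (\ref{exact}) gives (\ref{dec}). The same Lipschitz bound and the identity $\mathcal U(B,v_k,Bv_k)=B$ give (\ref{move}).
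\end{proof}

The next lemma is a Dennis--Mor\'e estimate for all scenarios simultaneously.

\begin{lem}\label{key}
Let $P\ge2$ be an integer, and put $T_1=1$, $T_{r+1}=(PT_r)^4$ and $\tau_r=1/(PT_r)$. Let $\mathcal I$ consist of $T_{n+1}$ consecutive iterations without restart in which $\delta_k\le\tau_{n+1}$. Then $\epsilon_k^2\le C/P$ for all but at most $nT_{n+1}/P$ indices $k\in\mathcal I$.
\end{lem}
\begin{proof}
For $1\le r\le n+1$, cut $\mathcal I$ into consecutive intervals of length $T_r$, called $r$-blocks. These partitions are nested. Call an $r$-block \emph{flat} if all its vectors $v_l$ lie within distance $\tau_r$ of one subspace of dimension $r-1$. No $1$-block is flat, and the single $(n+1)$-block is flat.

For each $r\le n$ and each $(r+1)$-block, discard the first $(PT_r)^3$ nonflat $r$-blocks in it, or all of them if there are fewer. For each $r$ this removes at most a fraction $(PT_r)^3T_r/T_{r+1}=1/P$ of $\mathcal I$. The discarded set does not depend on $a$.

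Let $k$ be a remaining index. There is an $r\le n$ such that the $r$-block of $k$ is not flat, while its $(r+1)$-block $\mathcal J$ is flat. Let $V$ be a subspace of dimension $r$ within distance $\tau_{r+1}$ of all $v_l$, $l\in\mathcal J$. Fix any $a$ and apply Lemma~\ref{lV} with this $V$. Over $\mathcal J$, the error terms in (\ref{dec}) add up to at most $CT_{r+1}\tau_{r+1}=C/P$. Hence
\begin{equation}\label{two}
\sum_{l\in\mathcal J}\|E^lv_l\|^2\le C,\qquad\Phi_k\le\Phi_i+C/P\quad(i\in\mathcal J,\ i\le k).
\end{equation}

Since $k$ was not discarded, at least $(PT_r)^3$ nonflat $r$-blocks precede it in $\mathcal J$. One of them, $\mathcal K$, satisfies $\sum_{l\in\mathcal K}\|E^lv_l\|^2\le C(PT_r)^{-3}$. By the Cauchy--Schwarz inequality, $\sum_{l\in\mathcal K}\|E^lv_l\|\le C\tau_r/\sqrt P$. Let $i$ be the first index of $\mathcal K$. Using (\ref{move}) and $T_r\tau_{r+1}\le\tau_r/\sqrt P$, we get for every $l\in\mathcal K$
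\begin{equation}\label{small}
\|E^i\Pi v_l\|\le\|E^lv_l\|+\|E^l-E^i\|+C\tau_{r+1}\le C\tau_r/\sqrt P .
\end{equation}

Let $z\in V$ be a unit right singular vector for the largest singular value of $E^i|_V$. Then $\|E^i\Pi v\|\ge\|E^i\Pi\|\,|z^Tv|$ for all $v$. As $\mathcal K$ is not flat, some $l\in\mathcal K$ has $\dist(v_l,V\cap z^\perp)>\tau_r$. For this $l$ we have $|z^Tv_l|\ge\tau_r-\tau_{r+1}\ge\tau_r/2$. So (\ref{small}) gives $\|E^i\Pi\|^2\le C/P$, and (\ref{two}) gives $\Phi_k\le C/P$. Finally,
\[
\|E^kv_k\|\le\|E^k\Pi\|+C\tau_{r+1}\le C/\sqrt P .
\]
The block $\mathcal K$ may depend on $a$, but this bound does not.
\end{proof}

\begin{lem}\label{one}
If $\epsilon_k+\Delta_k^{\nu/2}\le c$ for a sufficiently small constant $c$, then $\alpha_k=1$ and
\[
\Delta_{k+1}\le C(\epsilon_k+\Delta_k^{\nu/2})\|u^k\|^2\le C(\epsilon_k+\Delta_k^{\nu/2})\Delta_k .
\]
\end{lem}
\begin{proof}
Write $x=x^k$, $s=s^k$ and $\vartheta=\vartheta_k$. We have $\|s\|=\|u^k\|/\alpha_k\le C\sqrt{\Delta_k}$. So the segment $[x,x+s]$ lies in $W$, and $\|\nabla^2\zeta_a-G_a\|\le C\Delta_k^{\nu/2}$ on it. With $\kappa=C(\epsilon_k+\Delta_k^{\nu/2})$, Taylor's formula gives, for all $a$,
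\[
|\zeta_a(x+s)-F_a(x)-\Theta_a(s)|\le\kappa\|s\|^2,\qquad\|\nabla\zeta_a(x+s)-\nabla\Theta_a(s)\|\le\kappa\|s\|.
\]
Hence $F_j(x+s)-F_j(x)\le\vartheta+\kappa\|s\|^2$. By (\ref{theta}) this is at most $\beta\vartheta$ when $\kappa$ is small, so $\alpha_k=1$. The same estimates and (A1) give, for every $z$,
\[
\zeta_a(x^{k+1}+z)-F_a(x^{k+1})\ge\Theta_a(s)+\nabla\Theta_a(s)^Tz-\vartheta-2\kappa\|s\|^2-\kappa\|s\|\|z\|+\tfrac\omega2\|z\|^2 .
\]
Take the supremum over $a$, use (\ref{opt}), and minimize over $z$. The result is $\Delta_{k+1}\le(2\kappa+\kappa^2/(2\omega))\|s\|^2$. The last inequality of the lemma is Lemma~\ref{merit}(i).
\end{proof}

\begin{thm}\label{main}
Let $U$ be an arbitrary set and let (A1)--(A3) hold. Suppose that $R<\infty$, or that $R=\infty$ and (\ref{S}) holds. Let $x^*$ be the robust efficient limit of Algorithm~\ref{algo}.
\begin{enumerate}
\item There is an index $k_0$, depending only on $n,\omega,L,M,\nu,D,b_0,\beta$ and on $R$ or $\bar\alpha$, such that
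\begin{equation}\label{rate}
\|x^k-x^*\|\le D\,k^{-k/4^{n+2}}\quad\text{for all }k\ge k_0 .
\end{equation}
In particular, the convergence is R-superlinear.
\item If $U$ is finite or $n\le2$, then $\alpha_k=1$ for all large $k$, and the convergence is Q-superlinear.
\end{enumerate}
\end{thm}
\begin{proof}
1. Let $k$ be large. We may assume that $k$ steps are taken. Put $P=\lfloor k^{3/4^{n+1}}\rfloor$. Since $T_{n+1}=P^{(4^{n+1}-4)/3}$, we have $PT_{n+1}\le k$. Thus $\tau_{n+1}\ge1/k$ and $T_{n+1}\le k/P$. By Theorem~\ref{conv}, both $\delta_l$ and $\Delta_l^{\nu/2}$ are at most $1/k$ for $l\ge C\log k$.

Cut the range $C\log k\le l<k$ into intervals of length $T_{n+1}$. Omit the last incomplete interval and the at most $C$ intervals that contain a restart. Lemma~\ref{key} applies to the others. So $\epsilon_l\le C/\sqrt P$ for all but $Ck/P+C\log k$ indices $l<k$. For $k\ge k_0$, Lemma~\ref{one} shows that at least $k/2$ indices $l<k$ satisfy
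\[
\Delta_{l+1}\le CP^{-1/2}\Delta_l\le k^{-1/4^{n+1}}\Delta_l .
\]
The other indices satisfy $\Delta_{l+1}\le\Delta_l$. Therefore $\|x^k-x^*\|^2\le8\Delta_k/\omega\le D^2k^{-k/(2\cdot4^{n+1})}$, which is (\ref{rate}).

2. It suffices to prove $\epsilon_k\to0$. Lemma~\ref{one} then gives unit steps and
\[
\|x^{k+1}-x^*\|=o(\|u^k\|)=o(\|x^k-x^*\|+\|x^{k+1}-x^*\|).
\]
We consider only iterations after the last restart. For each $a$, (\ref{dec}) with $V=\R^n$ gives $\sum_k\|E_a^kv_k\|^2<\infty$. This settles the case of finite $U$. For $n\le2$, put $d_k=\dist(v_{k+1},\R v_k)$ and distinguish two cases.

Suppose that $d_k\to0$. Fix $N$ and apply Lemma~\ref{lV} with $V=\R v_k$ on $k-N\le l<k$. The error terms in (\ref{dec}) are $o(1)$ as $k\to\infty$. So for each $a$, some $l$ in this range has $\|E^lv_l\|^2\le C/N+o(1)$. Since $v_l=\pm v_k+o(1)$, this gives $\Phi_l\le C/N+o(1)$, and then $\Phi_k\le C/N+o(1)$. All terms $o(1)$ are uniform in $a$. Hence $\limsup\epsilon_k^2\le C/N$ for every $N$.

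Otherwise $n=2$ and $d_k\ge d>0$ for infinitely many $k$. For these $k$, (\ref{move}) gives
\[
d\|E^k\|\le C(\|E^kv_k\|+\|E^kv_{k+1}\|)\le C(\|E^kv_k\|+\|E^{k+1}v_{k+1}\|+\delta_k).
\]
Take $V=\R^2$ and $\bar\Phi_k=\sup_a\Phi_k$. By (\ref{dec}), $\bar\Phi_{k+2}\le(1-cd^2)\bar\Phi_k+C(\delta_k+\delta_{k+1})$ for these $k$, and $\bar\Phi_{k+1}\le\bar\Phi_k+C\delta_k$ for all $k$. The second inequality shows that $\bar\Phi_k$ converges, and the first shows that the limit is $0$. Hence $\epsilon_k\to0$.
\end{proof}

For finite $U$ and $R=\infty$, item 2 and Theorem~\ref{auto}(iv) give the conclusion of \citet[Theorem 3.6]{KMAG} from (A1)--(A3) alone, without (\ref{hyp}).

\subsection{Examples showing sharpness}\label{ss6}
\begin{thm}\label{sharp}
The following hold already for $m=1$, quadratic scenarios and $R=\infty$.
\begin{enumerate}
\item For every $n\ge3$ there are a compact uncertainty set and a run satisfying (A1)--(A3), with all steps of length $\alpha_k=1$, that does not converge Q-superlinearly.
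\item Let $n\ge2$. If item 1 of Theorem~\ref{main} holds with $Dk^{-c_nk}$ on the right side of (\ref{rate}), then $c_n\le3\,(9/10)^{\lfloor n/2\rfloor-1}$.
\end{enumerate}
\end{thm}
The two items are proved in Examples~\ref{ex1} and~\ref{ex2}, after two lemmas. In this subsection $C$ denotes an absolute constant.

Fix a unit vector $f$ and a list of unit directions $v_0,v_1,\dots$. For a matrix $Z$ with $\|Z-I\|\le\frac12$, let $w_0(Z)=f$, and let $w_{k+1}(Z)$ be the orthogonal projection of $w_k(Z)$ onto $(Zv_k)^\perp$. Put
\[
r_k(Z)=|w_k(Z)^TZv_k|,\qquad\rho_k(Z)=\frac{r_k(Z)^2}{2-\|w_k(Z)\|^2}\in\big[\tfrac12r_k(Z)^2,\ r_k(Z)^2\big].
\]
Consider a quadratic with Hessian $A=\lambda Z^TZ$, where $1\le\lambda\le3$, and initial matrix $B^0=\lambda Z^T(I+ff^T)Z$. Write $X_k=\lambda Z(B^k)^{-1}Z^T$, and let $Q_k$ be the projector onto $(Zv_k)^\perp$. The inverse BFGS formula for a step along $v_k$ reads $X_{k+1}-I=Q_k(X_k-I)Q_k$. So $X_k=I-\frac12w_kw_k^T$, and
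\begin{equation}\label{rank}
B^k-A=\frac{\lambda Z^Tw_kw_k^TZ}{2-\|w_k\|^2},\qquad v_k^T(B^k-A)v_k=\lambda\rho_k(Z).
\end{equation}
In particular $A\preceq B^k\preceq2A$, so the damping is never active.

\begin{lem}\label{real}
Let $K\le\infty$. For $0\le k<K$, let $v_k,\lambda_k,Z_k$ be as above, and let $\gamma_k\in(0,1]$ satisfy
\begin{equation}\label{margin}
\lambda_k\rho_k(Z_k)\ge\gamma_k+\sup_{i>k}\lambda_i\rho_k(Z_i),\qquad\text{where }\sup\emptyset=0.
\end{equation}
Put $t_0=1$ and $t_{k+1}=c_0\gamma_kt_k$, where $c_0\le\frac14$ is a small absolute constant. Then there is a problem with $m=1$ and $K$ quadratic scenarios on which Algorithm~\ref{algo} takes only unit steps and $u^k=t_kv_k$ for $k<K$. It satisfies (A1)--(A3) with absolute constants.
\end{lem}
\begin{proof}
Put $x^k=-\sum_{k\le l<K}t_lv_l$, so that $\|x^k\|\le\frac43t_k$. Let $A_i$ and $B_i^k$ be the matrices belonging to $(\lambda_i,Z_i)$, and let $E_i^k=B_i^k-A_i$. Define
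\[
\zeta(x,i)=\tfrac12x^TA_ix+g_i^Tx-\tfrac14\gamma_it_i^2,\qquad g_i=-A_ix^{i+1}-t_iE_i^iv_i .
\]
Then $\|g_i\|\le Ct_i$, and (A1)--(A3) hold with absolute constants.

Suppose that the algorithm has produced $x^0,\dots,x^k$. Up to the common constant $F(x^k)$, the $i$th function in (\ref{sub}) equals $\zeta(x,i)+\frac12(x-x^k)^TE_i^k(x-x^k)$, where $x=x^k+s$. By the choice of $g_k$, the $k$th function is minimized at $x^{k+1}$. The value of the $i$th function at $x^{k+1}$ is
\[
\mu_i=\tfrac12t_k^2\lambda_i\rho_k(Z_i)-\tfrac14\gamma_it_i^2+\varrho_i,\qquad|\varrho_i|\le Ct_jt_{j+1}\le\tfrac1{16}\gamma_jt_j^2,\quad j=\min\{i,k\},
\]
provided that $c_0$ is small. For $i<k$, the first term is also at most $Ct_it_{i+1}\le\frac1{16}\gamma_it_i^2$, so $\mu_i<0$. By (\ref{margin}),
\[
\mu_k\ge\tfrac12t_k^2\lambda_k\rho_k(Z_k)-\tfrac5{16}\gamma_kt_k^2>0,\qquad\mu_i\le\tfrac12t_k^2\lambda_k\rho_k(Z_k)-\tfrac7{16}\gamma_kt_k^2\quad(i>k).
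\]
So the $k$th function is the largest at its own minimizer, and $s^k=t_kv_k$. By (\ref{rank}) each model majorizes its scenario, whatever the directions are. The unit step is therefore always accepted.
\end{proof}

We move the vectors $w_k$ by slowly turning projections. This is the classical device of \citet{AV}, and the rotation in the next lemma is the holonomy of a spherical triangle. Fix a unit vector $e$. Let $p,q\in e^\perp$ be linearly independent, and suppose that the edges of the triangle $e\to p\to q\to e$ lie in $\{\frac12\le\|x\|\le2\}$. Divide each edge into $Q$ equal parts. The \emph{loop} $[p,q]$ of order $Q$ is the list of the $3Q$ normalized division points, ending with $e$.

\begin{lem}\label{loop}
Let $\|Z-I\|\le\frac12$, $Ze=e$ and $Z(e^\perp)=e^\perp$. On $e^\perp$, the product of the projections of the loop $[p,q]$ differs by at most $C/Q$ in norm from the rotation in the plane of $Zp$ and $Zq$ that takes the direction of $Zp$ to that of $Zq$.
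\end{lem}
\begin{proof}
Along an edge, the vectors $Zv$ turn in a fixed plane by angles $\varphi\le C/Q$. The projection from one hyperplane $(Zv)^\perp$ to the next is the rotation by $\varphi$ in that plane, followed by multiplication of one component by $\cos\varphi$. So each edge acts as a plane rotation, up to an error $C/Q$. Let $\hat p,\hat q$ be the normalizations of $Zp,Zq$. Let $\hat p',\hat q'$ be their images under the same quarter turn in their common plane. The three rotations act by
\[
\hat p\mapsto-e\mapsto-e\mapsto\hat q,\qquad\hat p'\mapsto\hat p'\mapsto\hat q'\mapsto\hat q',
\]
and they fix the vectors orthogonal to $e,\hat p,\hat q$.
\end{proof}

\begin{example}[\textbf{Failure of Q-superlinear convergence}]\label{ex1}
Let $e,f,f'$ be orthonormal, and put $Z(h)=I+hff'^T$. The list of directions consists of rounds $i=1,2,\dots$. Round $i$ consists of $4N_i$ loops $[f,f']$, followed by the direction $f'$, which we call the $i$th probe. The integers $10\le N_1<N_2<\cdots$ are chosen below. Put $h_i=\tan(\pi/(8N_i))\le0.04$.

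One loop approximates the rotation by $\pi/2-\arctan h$ in the plane of $f$ and $f'$. Choose the order so large that the loops of round $i$ together act as the rotation by $-4N_i\arctan h$, up to an error $2^{-i}/100$, for all $h\in[0,h_1]$. For $h=0$ this rotation is the identity, and the projection of the probe fixes $f$. So $\|w(Z(0))-f\|<0.01$ just before and just after every probe. Once the first $i$ rounds are fixed, continuity lets us choose $N_{i+1}$ so large that these two inequalities hold at the $i$th probe for all $h\in[0,h_{i+1}]$.

Just before the $i$th probe, $w(Z(h_i))$ is then within $0.02$ of $-f'$. If $k$ is the index of this probe, it follows that
\begin{equation}\label{probe}
\rho_k(Z(h_i))\ge0.4,\qquad\rho_k(Z(h))\le0.01\quad(0\le h\le h_{i+1}).
\end{equation}

Delete from round $i$ every direction at which $\rho_k(Z(h))=0$ for all $h\in[0,h_i]$. This changes no vector $w(Z(h))$ with $h\le h_i$. For each remaining index $k$ of round $i$, let $Z_k$ maximize $\rho_k$ over $\{Z(h):0\le h\le h_i\}$, and let $\lambda_k=1+2^{-k}$. Then (\ref{margin}) holds with $\gamma_k=\min\{1,2^{-k-1}\rho_k(Z_k)\}>0$. At the probes it holds with $\gamma_k=\frac14$, by (\ref{probe}), and we use that value.

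Lemma~\ref{real} gives a run with $x^*=0$ and $\frac23t_k\le\|x^k\|\le\frac43t_k$. Hence $\|x^{k+1}\|\ge\frac{c_0}8\|x^k\|$ at every probe. The scenarios converge to $\frac12\|x\|^2$, and their initial matrices converge to $I+ff^T$. Adding this limit changes neither $F$ nor any subproblem. It makes $U$ compact, with $\zeta$ and $B^0$ continuous in $\xi$. This proves item 1.
\end{example}

\begin{example}[\textbf{The exponent decreases exponentially with $n$}]\label{ex2}
Let $d=\lfloor n/2\rfloor-1$. Take orthonormal vectors $e,f_0,\dots,f_d,f'_0,\dots,f'_{d-1}$, and let $f=f_d$. We let $N\to\infty$ with $d$ fixed, and put
\[
K_0=N,\qquad N_l=\lceil K_l^{1/9}\rceil,\qquad K_{l+1}=N_l(K_l+15N_l^8),\qquad K=K_d .
\]
Then $\log K=((10/9)^d+o(1))\log N$. An \emph{address} is a vector $h=(h_0,\dots,h_{d-1})$ with $h_l\in H_l=\{i/(2N_l):1\le i\le N_l\}$. Put $Z(h)=I+\sum_lh_lf_lf_l'^T$. The list below carries the vectors $w(Z(h))$ from $f_d$ to $f_0$, one address after another.

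\emph{Gates.} Let $\bar h\in H_l$ and $\varphi=\pi/(2N_l^3)$. The gate $\mathcal G_l(\bar h)$ repeats the following five loops $N_l^3$ times: one loop $[f_{l+1},\cos\varphi\,f_{l+1}+\sin\varphi\,f_l]$, then four loops $[f_l,f'_l-\bar hf_l]$. All loops have order $N_l^5$, so the gate has $15N_l^8$ directions. By Lemma~\ref{loop}, it acts on $e^\perp$ as $(R_2R_1)^{N_l^3}$, up to an error $C/N_l^2$. Here $R_1$ is the rotation by $\varphi$ from $f_{l+1}$ towards $f_l$, and $R_2$ is the rotation by $-4\arctan(h_l-\bar h)$ in the plane of $f_l$ and $f_l'$.

If $h_l=\bar h$, then $R_2=I$, and the gate maps $f_{l+1}$ to within $C/N_l^2$ of $f_l$. If $h_l\ne\bar h$, the angle of $R_2$ has absolute value in $[1/N_l,2]$. The rotation $R_2R_1$ of the span of $f_{l+1},f_l,f'_l$ has a fixed unit vector $z$, and $\|R_2z-z\|=\|z-R_1z\|\le\varphi$. With a suitable sign, $\|z-f_{l+1}\|\le CN_l\varphi$. So in this case the gate moves $f_{l+1}$ by at most $C/N_l^2$.

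\emph{The list.} Let $\mathcal S_0$ consist of the directions $\cos(\pi t/N)e+\sin(\pi t/N)f_0$, $t=1,\dots,N$. Let $\mathcal S_{l+1}$ be the concatenation of the lists $(\mathcal G_l(\bar h),\mathcal S_l)$ over $\bar h\in H_l$. Then $\mathcal S_d$ has $K$ directions. Only $o(K)$ of them belong to gates, because $15N_l^8=o(K_l)$. Each address $h$ selects nested copies of $\mathcal S_d,\dots,\mathcal S_0$, where the copy of $\mathcal S_l$ is the one following $\mathcal G_l(h_l)$. We call the last of these the \emph{block} of $h$.

Follow $w(Z(h))$ until the block of $h$ begins. Suppose that it enters its copy of $\mathcal S_{l+1}$ near $f_{l+1}$, as it does for $l+1=d$. All the maps involved are linear contractions. Each gate before $\mathcal G_l(h_l)$ therefore adds at most $C/N_l^2$ to its distance from $f_{l+1}$. The intervening copies of $\mathcal S_l$ add nothing, since their projections fix $f_{l+1}$. The gate $\mathcal G_l(h_l)$ then carries it near $f_l$. The total error is at most $\sum_lC/N_l=o(1)$.

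So when the block of $h$ begins, $w(Z(h))=f_0+o(1)$. At the same moment, every address $h'$ with a later block has $w(Z(h'))=f_l+o(1)$ for some $l\ge1$. All these vectors lie in $e^\perp$. A vector $w\in e^\perp$ entering a block gives $r=|w^Tf_0|\sin(\pi/N)\cos^{t-1}(\pi/N)$ at its $t$th direction. Hence, uniformly in the block of $h$ and in the later addresses $h'$,
\begin{equation}\label{kick}
r_k(Z(h))=(\pi+o(1))/N,\qquad r_k(Z(h'))=o(1/N).
\end{equation}

Now go through the list in order. Delete a gate direction if, for the list retained so far, $r_k(Z(h))<K^{-3}$ for every address $h$ whose block comes later. Until the end of the block of $h$, the deletions change $w(Z(h))$ by at most $2K^{-2}$ in total. So (\ref{kick}) remains true. There remain $K'=(1-o(1))K$ directions.

\emph{The scenarios.} If $k$ is the $t$th index of the block of $h$, put $Z_k=Z(h)$ and $\lambda_k=2-t/N$. If $k$ belongs to a gate, put $\lambda_k=3-k/K$, and let $Z_k$ maximize $\rho_k(Z(h))$ over the addresses whose blocks come later.

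At a gate index, every $i>k$ has $\lambda_i\le\lambda_k-1/K$ and $\rho_k(Z_i)\le\rho_k(Z_k)$. Since $\rho_k(Z_k)\ge K^{-6}/2$, (\ref{margin}) holds with $\gamma_k=K^{-7}/2$. At a block index, (\ref{kick}) gives $\rho_k(Z_k)\ge4/N^2$ for large $N$. A later index $i$ in the same block has $Z_i=Z_k$ and $\lambda_i\le\lambda_k-1/N$. Any other later index has $\rho_k(Z_i)=o(N^{-2})$. So (\ref{margin}) holds with $\gamma_k=N^{-3}$.

Lemma~\ref{real} gives problems with absolute constants and $\bar\alpha=1$ for which
\[
\log\frac1{\|u^{K'-1}\|}\le3K\log N+o(K\log K)=\big(3(9/10)^d+o(1)\big)K'\log K'.
\]
A bound $Dk^{-c_nk}$, valid from an index independent of $U$, would give $\|u^{K'-1}\|\le2D(K'-1)^{-c_n(K'-1)}$ for large $N$. Hence $c_n\le3(9/10)^d$. This proves item 2.
\end{example}

\section{Conclusions}\label{s4}
The damped BFGS method for $RC$ converges R-superlinearly for an arbitrary uncertainty set, either under the necessary condition (\ref{S}) or unconditionally with restarts. For $n\ge2$, the best exponent in a bound $k^{-c_nk}$ that is uniform over uncertainty sets satisfies
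\[
4^{-n-2}\le c_n\le3\,(9/10)^{\lfloor n/2\rfloor-1}.
\]
Q-superlinear convergence extends from finite to arbitrary uncertainty sets only in dimensions one and two.

Two questions remain open. We have not determined the base of the exponential in $c_n$. We also do not know whether (\ref{S}) can fail when $R=\infty$, $U$ is infinite, the objectives are not quadratic and $x^0$ is far from the efficient set. Our bounds count iterations and do not include the cost of solving the subproblems.

\end{document}
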